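# THE PRICE OF NONNEGATIVE MASSES FOR DISTRIBUTION FUNCTIONS UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of requiring nonnegative masses in locally private estimates of a cumulative distribution function (CDF). For Lipschitz CDFs and fixed privacy, least squares on dyadic unary-encoding reports has uniform risk $O\{(\log n)^{3/2}/\sqrt n\}$. We show that adding nonnegativity constraints raises the risk to order $(\log n)^{5/2}/\sqrt n$ at the best polynomial resolution, and we compute the leading constant of the error for an explicit law.

Redesigning the reports and using their exact likelihood does not remove the loss on a finite grid. Let $0<\varepsilon\le1$ and $N=n\tanh^2(\varepsilon/2)$. For laws on $D=2^J$ points with $N\ge D^7$, the smallest Kolmogorov risk of maximum likelihood over all noninteractive protocols has order $(\log D)^{5/2}/\sqrt N$. The lower bound extends to all large $D\le N$, up to a power of $\log\log D$.

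Finally, for noninteractive protocols without shared randomness, the smallest worst-case bias of any monotone release on Lipschitz CDFs has order $\log N/\sqrt N$. This is as large as the optimal standard error.

## 1 INTRODUCTION

Without privacy, the empirical CDF is unbiased, has nonnegative masses, maximizes the likelihood and attains the optimal uniform rate. Under local differential privacy (LDP), unbiased estimates of small masses are often negative. An analyst must then decide how to return to the set of distributions, and this decision affects both estimation and inference.

Hierarchical reports with least-squares reconciliation are a standard tool for range queries (Hay et al., 2010; Cormode et al., 2019). Anonymous (2026) studies one such protocol, TreeOUE. That work fits signed leaf masses, applies a monotone envelope and obtains uniform risk $O\{(\log n)^{3/2}/\sqrt n\}$. It centers pointwise intervals at signed estimates, because a cumulative maximum can move the center by many standard errors. It proposes nonnegative leaf masses as an extension. For integrated squared error, Liu et al. (2026) find the minimax order $(\log N)^2/N$ and attain it by isotonic projection.

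Fitting directly over the probability simplex is common. Examples are nonnegative least squares (Abowd et al., 2021) and maximum likelihood (Agrawal & Aggarwal, 2001; Li et al., 2020; Liu et al., 2024). The closest lower bound we know is that of Abowd et al. (2021): under central privacy, nonnegativity forces a trade-off between the accuracy of a sum and of its parts. Birgé & Massart (1993) show that minimum-contrast estimators can be suboptimal in a given experiment. Neither result gives the CDF error of a constrained tree fit, or addresses the freedom to design the experiment.

We prove three results.

1. **The proposed extension loses exactly one logarithm.** At fixed privacy and the best polynomial resolution, nonnegative least squares on TreeOUE reports has risk of order $(\log n)^{5/2}/\sqrt n$ on Lipschitz CDFs. For the uniform law on $[1/3,1]$ we find the exact limit of its error at $1/3$. The fit eventually leaves the confidence band computed from the same reports.
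2. **Likelihood fits pay the same price under every noninteractive protocol.** This concerns grid-supported laws and $\varepsilon\le1$. The exponent $5/2$ is exact when $N\ge D^7$, and the lower bound holds up to iterated logarithms when $D\le N$.
3. **Every monotone release is biased.** For $\varepsilon\le1$ and noninteractive protocols without shared randomness, the minimax bias on Lipschitz CDFs has order $\log N/\sqrt N$.

The first two results have a common cause. In an empty interval the fit can follow upward noise but not downward noise, so the interval attracts mass. Every spatial scale at its edge contributes. This resembles entropic repulsion of a branching random walk by a hard wall (Roy, 2018; Fels et al., 2024), although we use no results from that theory. Our upper bounds use a tree version of the classical domination principle (Landkof, 1972). The lower bounds for general protocols use the Hilbert kernel, as in the study of triangular truncation (Kwapień & Pełczyński, 1970).

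Section 2 defines the releases, Section 3 states the results and Section 4 concludes. The appendices contain the proofs.

## 2 PRIVATE CDF RELEASES WITH NONNEGATIVE MASSES

### 2.1 POPULATION TARGET AND PRIVACY MODEL

Users hold independent observations $X_1,\dots,X_n$ with CDF $F$ on $[0,1]$. Let $\mathcal F$ be the class of CDFs with a density at most $3/2$. This is the class $\mathcal F(1,3/2)$ of Anonymous (2026).

**Definition 2.1.** *A noninteractive $\varepsilon$-LDP protocol draws a public seed $\omega$, independent of the data. Given $\omega$, users independently report $Z_i\sim Q_i^\omega(\cdot\mid X_i)$, where $Q_i^\omega(B\mid x)\le e^\varepsilon Q_i^\omega(B\mid x')$ for all $B,x,x'$. The protocol has no shared randomness if $\omega$ is constant.*

Public coins that are independent across users can be included in the reports, so they do not count as shared. Put
$$\rho=\tanh(\varepsilon/2),\qquad N=n\rho^2,\qquad \kappa=\sqrt{2\log2}.$$

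Divide $[0,1]$ into $D$ equal right-closed cells, with zero in the first cell. Let $\Delta_D$ be the simplex of cell masses. For $v\in\mathbb R^D$ write
$$v(B)=\sum_{y\in B}v_y,\qquad \|v\|_{\rm KS}=\max_k|v(\{1,\dots,k\})|.$$
A vector $\hat p\in\Delta_D$ defines a step CDF $\widehat F$ by placing each mass at the right end of its cell. If $p$ holds the true cell masses, then
$$\|\widehat F-F\|_\infty\le\|\hat p-p\|_{\rm KS}+\omega_D(F).$$
Here $\omega_D(F)$ is the uniform distance from $F$ to the step CDF of $p$. It is at most $3/(2D)$ on $\mathcal F$, and it vanishes for laws supported on $\{1/D,\dots,1\}$.

### 2.2 HIERARCHICAL REPORTS AND NONNEGATIVE RECONSTRUCTION

Let $D=2^J$. TreeOUE assigns $m=\lfloor n/J\rfloor\ge1$ users to each level $r=1,\dots,J$ of the dyadic tree. A level-$r$ user sends one independent bit for each node of that level (Wang et al., 2017). The bit is one with probability $1/2$ if the node contains the observation, and with probability $q=1/(1+e^\varepsilon)$ otherwise.

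Decode a bit $Y$ as $2(Y-q)/\rho$, and let $\overline W_\nu$ be the average of the decoded bits for node $\nu$. Then $\mathbb E\overline W=\mathbf Ap$, where $\mathbf A$ is the node–leaf incidence matrix. An empty node has variance
$$\sigma^2=\frac1{m\sinh^2(\varepsilon/2)}.$$
The nonnegative least-squares fit is
$$\hat p^+=\operatorname*{arg\,min}_{v\in\Delta_D}\|\mathbf Av-\overline W\|_2^2,\tag{1}$$
with step CDF $\widehat F^+$. It differs from the fit of Anonymous (2026) only in the constraints $v_y\ge0$.

### 2.3 LIKELIHOOD RECONSTRUCTION

For laws on the grid, identify the inputs with $\{1,\dots,D\}$. If $q_i(z\mid y)$ is the density of $Q_i^\omega(\cdot\mid y)$, the log-likelihood is
$$\ell(p)=\sum_{i=1}^n\log\sum_yp_y\,q_i(Z_i\mid y).$$
A maximum likelihood estimate $\hat p^{\rm ML}$ is any measurable maximizer over $\Delta_D$.

Our upper bound uses a balanced one-bit form of Hadamard response (Acharya et al., 2019). Suppose $n\ge JD$, take $m=D\lfloor n/(JD)\rfloor$, and identify cells with $\{0,1\}^J$ through their binary digits. At level $r$, assign $m/2^r$ users to each of the $2^r$ characters of the first $r$ digits. A user with character $\chi_i$ reports $\chi_i(X_i)\in\{\pm1\}$ with its sign flipped with probability $q$. Remaining users report nothing.

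## 3 LIMITS FOR ESTIMATION AND INFERENCE

### 3.1 UNIFORM RISK OF NONNEGATIVE LEAST SQUARES

The constraint costs at most one factor of $J$ relative to the signed fit.

**Theorem 3.1 (Finite-sample bound).** *For every $\varepsilon>0$ and every $F$,*
$$\mathbb E\|\widehat F^+-F\|_\infty\le\frac{\kappa J^2}{\rho\sqrt m}+\omega_D(F).$$

A single Lipschitz law shows that this factor is needed.

**Theorem 3.2 (Exact error at an edge).** *Fix $\varepsilon>0$ and let $F$ be uniform on $[1/3,1]$. Suppose $J\to\infty$ and $J=O(\log n)$, and put $J_*=\min\{J,\frac12\log_2n\}$. Then*
$$\frac{\widehat F^+(1/3)-F(1/3)}{\sigma J_*^2}\ \xrightarrow{\ \mathbb P\ }\ \frac{\sqrt{2\log2}}{18}.$$

The balanced resolution of Anonymous (2026) for $\mathcal F$ has $J\sim\frac12\log_2n$. At that resolution the error is
$$\{1+o_{\mathbb P}(1)\}\,\frac{(\log n)^{5/2}}{72(\log2)^2\sinh(\varepsilon/2)\sqrt n}.$$

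**Corollary 3.3.** *Fix $\varepsilon>0$. For every sequence of resolutions with $J=O(\log n)$,*
$$\liminf_{n\to\infty}\frac{\sqrt n}{(\log n)^{5/2}}\sup_{F\in\mathcal F}\mathbb E\|\widehat F^+-F\|_\infty>0 .$$
*The order $(\log n)^{5/2}/\sqrt n$ is attained when $D\asymp\sqrt n$.*

Theorem 3.2 also limits inference. A signed prefix estimate has standard error $O(\sigma\sqrt J)$, so the constrained fit is wrong by order at least $J^{3/2}$ standard errors. No calibration can give a shorter interval that contains both $\widehat F^+(1/3)$ and the truth.

The finite-sample band of Anonymous (2026, Corollary 3.7) has grid width $O(\sigma J)$ on its coverage event, which has probability at least $1-\beta$. In the setting of Theorem 3.2, $\widehat F^+$ therefore lies above that band at $\lfloor D/3\rfloor/D$ with probability at least $1-\beta-o(1)$.

### 3.2 A LOWER BOUND FOR EVERY NONINTERACTIVE PROTOCOL

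One might blame the tree, the allocation of users or the quadratic criterion. On a finite grid, changing all three does not help.

**Theorem 3.4 (Lower bound for likelihood fits).** *There are universal constants $c,D_*>0$ with the following property. Let $0<\varepsilon\le1$ and $D_*\le D\le N$. Take any noninteractive $\varepsilon$-LDP protocol on $D$ points, with shared randomness allowed. Let $\hat p\in\Delta_D$ be any estimator satisfying $\ell(\hat p)\ge\max_{\Delta_D}\ell-(\log D)^2$. Then*
$$\sup_{p\in\Delta_D}\mathbb E_p\|\hat p-p\|_{\rm KS}\ \ge\ c\,\frac{(\log D)^{5/2}}{\sqrt N}\times\begin{cases}1,&N\ge D^7,\\(\log\log D)^{-8},&\text{otherwise}.\end{cases}$$

The tolerance in the likelihood covers iterative algorithms run to near convergence. In the main case of the proof, the true law vanishes on a suitable interval. Allowing mass on the empty cells improves the log-likelihood by order $(\log D)^3$. Each unit of such mass improves it by at most order $\sqrt{N\log D}$. The ratio gives the bound. A search over scales finds the interval without any structural assumption on the protocol (Appendix D).

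**Theorem 3.5 (Matching protocol).** *Let $0<\varepsilon\le1$, $D=2^J$ and $n\ge JD$. Under the Hadamard protocol of Section 2.3, every maximum likelihood estimate satisfies*
$$\sup_{p\in\Delta_D}\mathbb E_p\|\hat p^{\rm ML}-p\|_{\rm KS}\le4J^{5/2}/\sqrt N .$$

Thus, for $0<\varepsilon\le1$, $D=2^J\ge D_*$ and $N\ge D^7$,
$$\inf_{\text{noninteractive protocols}}\ \sup_p\ \mathbb E_p\|\hat p^{\rm ML}-p\|_{\rm KS}\ \asymp\ \frac{(\log D)^{5/2}}{\sqrt N}.$$
The monotone estimator in Theorem 3.1 of Anonymous (2026) has risk $O\{(\log D)^{3/2}/\sqrt N\}$ on the same laws.

### 3.3 BIAS OF MONOTONE RELEASES

Other shape corrections avoid the extra logarithm, but none avoids bias. A *monotone release* is any estimator whose values are nondecreasing functions from $[0,1]$ to $[0,1]$.

**Theorem 3.6 (Minimax bias).** *There are universal $c,C,N_0>0$ such that the following holds for $0<\varepsilon\le1$ and $N\ge N_0$.*

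*(a) Take any noninteractive $\varepsilon$-LDP protocol without shared randomness and any monotone release $\widehat F$. There are $F\in\mathcal F$ and $x$ with $1/3\le F(x)\le2/3$ such that*
$$|\mathbb E\widehat F(x)-F(x)|\ge c\log N/\sqrt N.$$

*(b) A monotone release computed from TreeOUE reports satisfies*
$$\sup_{F\in\mathcal F}\sup_x\mathbb E\{\widehat F(x)-F(x)\}^2\le C(\log N)^2/N.$$

Part (a) places no restriction on the variance. For comparison, the signed TreeOUE estimate with $D\asymp\sqrt N$ has bias $O(N^{-1/2})$ and standard error $O(\log N/\sqrt N)$. Proposition F.1 of Anonymous (2026) shows that one monotone correction is not negligible on the standard-error scale. Part (a) shows that, in this protocol class, no monotone release has bias uniformly negligible against $\log N/\sqrt N$.

## 4 CONCLUDING REMARKS

The way nonnegativity is imposed determines the uniform rate. An envelope applied after a signed fit keeps the exponent $3/2$. Constraints inside the least-squares or likelihood fit give the exponent $5/2$ in the settings above. Signed estimates remain the appropriate centers when bias must be negligible.

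Our comparisons are asymptotic, and the constant in Theorem 3.2 is about $0.065$, so the loss may be modest on small trees. Theorem 3.4 does not cover interactive protocols or likelihood maximization over all measures on $[0,1]$. We do not know whether its iterated logarithms can be removed, or whether Theorem 3.6(a) holds with shared randomness.

## A AUXILIARY RESULTS

### A.1 THE TREE KERNEL

Identify a node with the set of its leaves, and let the root have level zero. Put $K=\mathbf A^\top\mathbf A$. Thus $(Kv)(y)$ is the sum of $v(\nu)$ over the $J$ nonroot nodes containing $y$. Write $\bar u_B$ for the average of $u$ on $B$, and $\operatorname{osc}u=\max u-\min u$.

**Lemma A.1.** *There are weights $w_0,\dots,w_{J-1}\in[1/2,2]$, with $w_k=1/2+O(2^{k-J})$ for $k\ge1$, such that the following holds whenever $v$ has total mass zero and $u-Kv$ is constant.*

*(a) For a level-$r$ node $\nu$ with ancestors $\nu_0,\dots,\nu_{r-1}$,*
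$$v(\nu)=\sum_{k<r}w_k2^{k-r}(\bar u_\nu-\bar u_{\nu_k}).\tag{2}$$

*(b) Let $x$ be a grid point and $t_k$ the fractional part of $2^kx$. When $t_k\ne0$, $x$ cuts a level-$k$ node into a left part $\nu_k^-$ and a right part $\nu_k^+$. Then*
$$v([0,x])=\sum_{k:\,t_k\ne0}w_kt_k(1-t_k)(\bar u_{\nu_k^-}-\bar u_{\nu_k^+}).\tag{3}$$

*(c) If $v\ne0$, then $v_y>0$ at every maximizer $y$ of $u$.*

*In particular, $|v(\nu)|\le2\operatorname{osc}u$ and $\|v\|_{\rm KS}\le(J/2)\operatorname{osc}u$.*

*Proof.* Let $E_k$ be the projection that averages over level-$k$ nodes. Since $K=\sum_{r=1}^J2^{J-r}E_r$, it has eigenvalue $2^{J-k}-1$ on the range of $E_{k+1}-E_k$. Summation by parts gives
$$v=\sum_{k<J}\frac{(E_{k+1}-E_k)u}{2^{J-k}-1}=\sum_{k<J}w_k2^{k-J}(u-E_ku).$$
Here, with $a=2^{J-k}$, we have $w_0=a/(a-1)$ and $w_k=a^2/\{(a-1)(2a-1)\}$ for $k\ge1$. Summing over a node or a prefix gives (2) and (3).

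If $v\ne0$, then $u$ is not constant. Apply (2) to a leaf that maximizes $u$. Every term is nonnegative and the root term is positive, which proves (c). □

**Lemma A.2.** *Let $p,\hat p\in\Delta_D$ and $S\in\mathbb R^D$. Suppose $S-K(\hat p-p)$ attains its maximum $c$ at every point of the support of $\hat p$. Put $u=K(\hat p-p)+c$. Then*
$$\min S\le u\le\max S.\tag{4}$$
*If $p$ is constant on a level-$r$ node $\nu$, then also*
$$\min_\nu u\ge\max_\nu S-(J-r)\hat p(\nu),\tag{5}$$
$$\max_\nu u\le\max_\nu S\quad\text{whenever }\hat p(\nu)>0.\tag{6}$$

*Proof.* We have $u\ge S$, with equality on the support of $\hat p$. By Lemma A.1(c), some maximizer of $u$ lies in this support. The same is true when $\hat p=p$, since $u$ is then constant. This proves (4).

On $\nu$, the function $u$ equals a constant plus $K_\nu\hat p$, where $K_\nu$ is the kernel of the subtree below $\nu$. Since $0\le K_\nu\hat p\le(J-r)\hat p(\nu)$ and $u\ge S$, we obtain (5).

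The kernel $K_\nu$ maps constants to constants. Apply Lemma A.1(c) in the subtree to $\hat p$ minus its average on $\nu$. It shows that $u$ attains its maximum over $\nu$ at a leaf with $\hat p_y\ge\hat p(\nu)/|\nu|$. If $\hat p(\nu)>0$, then $u=S$ at this leaf, which proves (6). □

### A.2 PRIVATE SCORES AND THE HILBERT KERNEL

Fix the seed, and let $0<\varepsilon\le1$. For an input law $P$ and a signed measure $v$ of total mass zero, define
$$s_i(v)=\frac{d(Q_iv)}{d(Q_iP)}(Z_i),\qquad \langle v,v'\rangle_P=\sum_i\mathbb E_P\,s_i(v)s_i(v').$$
Under $P$ the scores are independent and centered. If $P+v$ is a law, its likelihood ratio against $P$ is $\prod_i\{1+s_i(v)\}$.

Any two output densities of one user have ratio at most $e^\varepsilon$. Also $e^\varepsilon-1\le4\rho\le2$. Hence, for all laws $P,P',P''$,
$$|s_i(P'-P'')|\le4\rho,\qquad\|P'-P''\|_P\le4\sqrt N,\qquad\|v\|_P\le2\|v\|_{P'}.\tag{7}$$

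**Lemma A.3.** *Let $\varphi_j=1/j$ for $\alpha\le|j|\le\beta$, where $\alpha\ge1$, and let $\varphi_j=0$ otherwise. For any finitely supported sequence $(g_j)$ in a semi-inner-product space,*
$$\sum_a\Big\|\sum_j\varphi_{j-a}g_j\Big\|^2\le64\sum_j\|g_j\|^2 .$$

*Proof.* The classical bound $|\sum_{j=1}^k\sin(j\theta)/j|\le2$ gives $|\sum_j\varphi_je^{ij\theta}|\le8$. Apply Parseval's identity. □

## B PROOFS FOR THE UPPER BOUNDS

*Proof of Theorem 3.1.* Put $S=\mathbf A^\top(\overline W-\mathbf Ap)$. The optimality conditions for (1) are the hypothesis of Lemma A.2. Lemma A.1 and (4) give $\|\hat p^+-p\|_{\rm KS}\le(J/2)\operatorname{osc}S$.

Each $S(y)$ is a sum of $mJ$ independent centered terms with range length $2/(m\rho)$. By Hoeffding's lemma,
$$\mathbb Ee^{tS(y)}\le e^{t^2J/(2m\rho^2)},\qquad\text{so}\qquad\mathbb E\operatorname{osc}S\le\frac{2\kappa J}{\rho\sqrt m}.\tag{8}$$
Adding $\omega_D(F)$ completes the proof. □

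*Proof of Theorem 3.5.* Write $\hat p=\hat p^{\rm ML}$, $\hat a_i=\sum_y\hat p_y\chi_i(y)$ and $a_i=\sum_yp_y\chi_i(y)$. Up to a constant, $\ell(\hat p)=\sum_i\log(1+\rho Z_i\hat a_i)$. Since $Z_i^2=1$, its gradient divided by $m\rho^2$ is
$$g=\frac1{m\rho}\sum_i\frac{Z_i-\rho\hat a_i}{1-\rho^2\hat a_i^2}\,\chi_i .$$
Optimality implies that $g$ is maximal at every point of the support of $\hat p$.

Let $\mathcal P$ be convolution by $\hat p$ on the group $\{0,1\}^J$. It does not increase oscillation, and $\mathcal P\chi_i=\hat a_i\chi_i$. Orthogonality of the characters at each level gives $m^{-1}\sum_i(\hat a_i-a_i)\chi_i=K(\hat p-p)$. Therefore
$$g-\rho^2\mathcal P^2g=S-u,\qquad\text{where}\quad S=\frac1{m\rho}\sum_i(Z_i-\rho a_i)\chi_i,\quad u=K(\hat p-p).$$
Apply Lemma A.2 with $S+\rho^2\mathcal P^2g$ in place of $S$. Together with the last display, it yields
$$\operatorname{osc}u\le\operatorname{osc}S+\rho^2\operatorname{osc}g,\qquad(1-\rho^2)\operatorname{osc}g\le\operatorname{osc}S+\operatorname{osc}u .$$
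Since $\rho^2<1/4$, we conclude that $\operatorname{osc}u\le2\operatorname{osc}S$.

This $S$ also satisfies (8), and $m\ge n/(2J)$. By Lemma A.1, the risk is at most $2\kappa J^2/(\rho\sqrt m)\le4J^{5/2}/\sqrt N$. □

## C PROOFS FOR THE ERROR AT AN EDGE

*Proof of Theorem 3.2.* Constants may depend on $\varepsilon$ and on the bound for $J/\log n$. Write $\hat p=\hat p^+$, and take $S$ and $u$ as in Theorem 3.1 and Lemma A.2.

By (8) and a union bound, the event $\Omega=\{\|S\|_\infty\le C\sigma J\}$ has probability tending to one for a large constant $C$. On $\Omega$, (4) and Lemma A.1 give
$$\|u\|_\infty=O(\sigma J),\qquad\max_\nu|\hat p(\nu)-p(\nu)|=O(\sigma J).\tag{9}$$
Write $X\approx x$ if $\mathbb E[|X-x|\mathbf 1_\Omega]=o(\sigma J)$, uniformly over the nodes concerned. Set
$$h=\min\{J,\lfloor-\log_2(\sigma J^{3/2})\rfloor\}.$$
Then $h/J_*\to1$, $h\asymp J$ and $2^{-h}\ge\sigma J^{3/2}$. If $h<J$, then also $2^{-h}\le2\sigma J^{3/2}$.

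**Step 1: maxima of the noise.** We claim that a level-$r$ node $\nu$ with $p(\nu)=0$ or $r\ge h$ satisfies
$$\max_\nu S\approx\kappa\sigma(J-r).\tag{10}$$
Levels up to $r$ add a common variable of variance $O(\sigma^2J)$ to $S$ on $\nu$. This is negligible.

Generate each report by drawing independent Bernoulli$(q)$ bits and then replacing the bit of the user's own node by a fair bit. The replacement changes the centered score of a node $\nu'$ by a centered variable of variance $O\{\sigma^2p(\nu')\}$. At each level, the largest such change below $\nu$ therefore has mean $O\{\sigma\sqrt{p(\nu)}\}=o(\sigma)$.

It remains to study the maximum $M_d$ of a binary branching random walk of depth $d=J-r$. Its increments are independent standardized Binomial$(m,q)$ variables, and $m\to\infty$. First,
$$\mathbb Ee^{\kappa M_d}\le2^de^{d\kappa^2/2+o(d)}=e^{\kappa^2d+o(d)},$$
so $\mathbb E(M_d-\kappa d)_+=o(J)$.

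Next, fix $b$ and repeatedly choose the best descendant $b$ levels down. The central limit theorem gives $\mathbb EM_d\ge\lfloor d/b\rfloor\{\mu_b-o(1)\}$, where $\mu_b$ is the expected depth-$b$ maximum for standard Gaussian increments. The first-order law for branching random walk states that $\mu_b/b\to\sqrt{2\log2}$ (Biggins, 1976). Hence $\mathbb EM_d\ge\kappa d-o(J)$. The two bounds give $\mathbb E|M_d-\kappa d|=o(J)$ and prove (10).

**Step 2: the occupied side.** Let $\nu_k$ be the level-$k$ node containing $1/3$, and put $B_r=\nu_{r-1}\setminus\nu_r$. The binary expansion of $1/3$ is $0.0101\ldots$. Thus $B_r$ is empty for even $r$ and lies inside the support for odd $r$. We claim that
$$\bar u_{B_r}\approx\kappa\sigma(J-h)\qquad(r\le h\text{ odd}).\tag{11}$$

For the upper bound, each level-$h$ node in $B_r$ has true mass at least $\sigma J^{3/2}$. By (9), its fitted mass is positive on $\Omega$ for large $n$. Average (6) over these nodes and use (10).

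For the lower bound, put $j_0=\lceil2\log_2J\rceil$ and average (5) over the nodes of level $\min\{J,h+j_0\}$ in $B_r$. The subtracted term vanishes at level $J$. Otherwise $h<J$, and each level-$h$ node has fitted mass $O(\sigma J^{3/2})$. The subtracted term then averages to $O(J2^{-j_0}\sigma J^{3/2})=o(\sigma J)$. Again use (10).

**Step 3: the empty side.** We claim that
$$\bar u_{B_r}\approx\kappa\sigma(J-r)\qquad(r\le h-\sqrt J\text{ even}).\tag{12}$$
The lower bound follows as in Step 2, using level $\min\{J,r+j_0\}$ and $\hat p(B_r)=O(\sigma J)$.

For the upper bound, define
$$\gamma_r=(\sigma J)^{-1}\,\mathbb E\big[\{\bar u_{B_r}-\kappa\sigma(J-r)\}_+\mathbf 1_\Omega\big],\qquad r\le h.$$
These numbers are bounded by (9), and they are uniformly $o(1)$ for odd $r$ by (11).

Let $r$ be even. The event $\hat p(B_r)>0$ contributes $o(1)$ to $\gamma_r$, by (6) and (10). On the event $\hat p(B_r)=0$, identity (2) expresses $\bar u_{B_r}$ as a convex combination of the $\bar u_{\nu_k}$, $k<r$, with deterministic weights $O(2^{k-r})$. Each $\nu_k$ is the union of $B_{k+1},\dots,B_h$ and $\nu_h$. Hence on this event
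$$\bar u_{B_r}=\sum_{j\le h}b_{rj}\bar u_{B_j}+b_r'\bar u_{\nu_h},\qquad b_{rj}\le C2^{-|r-j|},\quad b_r'\le C2^{r-h},$$
again as a convex combination. At most two thirds of any $\nu_k$ lies to the left of $1/3$, so the even $j$ have total weight at most $2/3$. Consequently
$$\gamma_r\le\sum_{j\text{ even}}b_{rj}\gamma_j+C2^{r-h}+o(1).$$
The nonincreasing function $\Gamma(s)=\limsup_n\max_{r\le h-s}\gamma_r$ therefore satisfies $\Gamma(2s)\le\frac23\Gamma(s)+C2^{-s}$. It must tend to zero, which proves (12).

**Step 4: summing the scales.** Let $x$ be the left endpoint of $\nu_h$, so that $F(x)=0$. Apply (3) with $v=\hat p-p$. Only levels $k<h$ occur.

For $1\le k\le h-2\sqrt J$, we have $w_kt_k(1-t_k)=1/9+o(1)$. The set $\nu_k^-$ is the union of the even $B_j$ with $k<j\le h$. The set $\nu_k^+$ is the union of the odd ones and $\nu_h$. Their lengths decay geometrically, so (9), (11) and (12) give
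$$\bar u_{\nu_k^-}-\bar u_{\nu_k^+}\approx\kappa\sigma(h-k).$$
Each of the other $O(\sqrt J)$ terms is $O(\sigma J)$ on $\Omega$. Summing,
$$\widehat F^+(x)=\kappa\sigma h^2/18+o_{\mathbb P}(\sigma J^2).$$
If $h=J$, then $\widehat F^+(1/3)=\widehat F^+(x)$. Otherwise the two values differ by at most $\hat p(\nu_h)$, which is $O(\sigma J^{3/2})$ on $\Omega$. □

*Proof of Corollary 3.3.* Take $F$ uniform on $[1/3,1]$ and pass to subsequences. If $J\le\frac14\log_2n$, every step CDF on the grid has error at least $3/(4D)\ge\frac34n^{-1/4}$. If $J>\frac14\log_2n$, apply Theorem 3.2. The upper bound is Theorem 3.1. □

## D PROOF OF THE LIKELIHOOD LOWER BOUND

*Proof of Theorem 3.4.* Constants are universal, and $o(1)$ refers to $D\to\infty$, uniformly in everything else. Put
$$L=\log D,\qquad D_0=\min\{D,\lfloor N^{1/7}\rfloor\},\qquad t=L^3/\sqrt N,\qquad\eta=4D_0t.$$
Then $\log D_0\asymp L$ and $\eta D_0^2\le4L^3D_0^{-1/2}=o(1)$.

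Let $I_0=\{1,\dots,D_0\}$, and let $\mathcal H$ be the space of zero-sum vectors supported on $I_0$. Write $\|\cdot\|_*$ for the seminorm of Appendix A.2 at the uniform law on $I_0$. It depends on $\omega$. Call $\omega$ *regular* if $\|v\|_{\rm KS}\le t\|v\|_*$ for all $v\in\mathcal H$.

**Step 1: irregular seeds are bad for every estimator.** Draw $p$ on $I_0$ with independent prefix sums, the $j$th being uniform on $[(j-\frac12)/D_0,(j+\frac12)/D_0]$ for $1\le j<D_0$.

Given an irregular $\omega$, choose $v\in\mathcal H$ with $\|v\|_{\rm KS}=t/10$ and $\|v\|_*\le1/10$. With prior probability at least $1-tD_0^2=1-o(1)$, the vector $p+v$ also lies in the support of the prior. By (7), the transcript laws under $p$ and $p+v$ then have $\chi^2$ divergence at most $e^{0.04}-1$. Their total variation distance is below $0.11$, so their two risks sum to at least $0.089t$.

The prior is uniform, so integration gives conditional Bayes risk at least $t/30$. If irregular seeds have probability at least $1/2$, the theorem follows. Assume from now on that regular seeds have probability at least $1/2$.

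**Step 2: choosing the empty interval.** For a proper subinterval $I$ of $I_0$, define
$$d(I)=\max_{y\in I}\min_\mu\|\delta_y-\mu\|_*,$$
where $\mu$ ranges over signed vectors of total mass one supported on $I_0\setminus I$. By (7), $d(I)\le4\sqrt N$. For regular $\omega$, we also have $d(I)\ge1/(2t)$, because $\delta_y-\mu$ has a coordinate equal to one.

Let $k_*$ be the least integer with $2^{k_*}>8L^3$, and put
$$d_k=2^{2-k}\sqrt N,\qquad\pi_k=\frac1{2(k+1)^2},\qquad b_k=\lfloor D_0^{\pi_k}\rfloor .$$
Then $d_{k_*}<1/(2t)$ and $\sum_k\pi_k<0.83$. For $k<k_*$ we have $\pi_k\ge c(\log L)^{-2}$ and $\log b_k\ge c\pi_kL$.

Start with $I^{(0)}=\{2,\dots,1+\prod_{k<k_*}b_k\}\subsetneq I_0$. Split $I^{(k)}$ into $b_k$ equal consecutive parts, and choose $I^{(k+1)}$ uniformly among them, independently of $\omega$. For every regular seed, at least one of the events
$$\mathcal E_k=\{\omega\text{ regular},\ d(I^{(k)})\le d_k,\ d(I^{(k+1)})>d_k/2\},\qquad k<k_*,$$
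occurs. We may therefore fix a nonrandom $k$ with $\mathbb P(\mathcal E_k)\ge\pi_k/2$. Write $d=d_k$.

Let $\mathcal G$ consist of $I^{(k+1)}$ and the part of $I^{(k)}$ to its right. Put $\mathcal O=I_0\setminus\mathcal G$, and let the true law $p$ be uniform on $\mathcal O$. This random law is independent of $\omega$, so its average risk bounds the worst-case risk from below.

On $\mathcal E_k$, list from left to right the parts $B_1,\dots,B_M$ of $I^{(k)}$ with $d(B_j)>d/2$. Then $I^{(k+1)}=B_a$, and $a$ is uniform on $\{1,\dots,M\}$ given $\omega$, $I^{(k)}$ and $\mathcal E_k$. Moreover,
$$\mathbb P(\mathcal E_k,\ M<\sqrt{b_k})\le b_k^{-1/2}\le\pi_k/4.$$

Choose $y_j\in B_j$ attaining $d(B_j)$. Choose $g_j=\delta_{y_j}-\mu_j\in\mathcal H$ with $\mu_j$ supported on $I_0\setminus I^{(k)}$ and $\|g_j\|_*\le d$. Let $\varphi_j=1/j$ for $\sqrt M\le|j|\le M/2$, and $\varphi_j=0$ otherwise. By Lemma A.3, at most $M/8$ indices $a$ violate
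$$\Big\|\sum_{j=1}^M\varphi_{j-a}g_j\Big\|_*\le23d.\tag{13}$$

Thus, with probability at least $\pi_k/16$, the event $\mathcal E_k$ occurs, $M\ge\sqrt{b_k}$, $a\le M/2$ and (13) holds. Condition on such a seed and such intervals. Note that $\log M\ge c\pi_kL$. All remaining probabilities refer to the reports under $p$.

**Step 3: a large projection onto the feasible cone.** Use the inner product $\langle\cdot,\cdot\rangle_p$ from now on. Let $\mathcal V\subset\mathcal H$ consist of the zero-sum vectors supported on $\mathcal O$. For $1\le y\le D$, put
$$r_y=(\delta_y-p)-\Pi_{\mathcal V}(\delta_y-p).$$
Then $r_y=0$ on $\mathcal O$. By (7), $\|r_y\|\le2d$ on $\mathcal G$ and $\|r_y\|\le4\sqrt N$ everywhere.

Modulo $\mathcal V$, we have $g_j=r_{y_j}$, and this vector vanishes for $j<a$. Hence (13) gives
$$\Big\|\sum_{j>a}\varphi_{j-a}r_{y_j}\Big\|\le46d.\tag{14}$$
For $j>a$, subtract from $r_{y_j}$ any linear combination of the other $r_{y_i}$. The result equals one at $y_j$ and zero elsewhere on $B_j$, so its norm exceeds $d/4$. Gram–Schmidt orthogonalization therefore gives orthonormal vectors $e_j$ with $\langle e_j,r_{y_j}\rangle>d/4$.

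Let $\mathcal C$ be the convex cone generated by $\{r_{y_j}:j>a\}$, and put $T(w)=\|\Pi_{\mathcal C}w\|$. Let $G$ be standard Gaussian on $\mathcal H$, set $\tau^2=\frac12\log M$, and define the random vector
$$v=\sum_{j>a}\varphi_{j-a}\exp\{\tau\langle G,e_j\rangle-\tau^2/2\}\,r_{y_j}\in\mathcal C .$$
The exponential weights are independent with mean one. Since $a\le M/2$, we have $\sum_{j>a}\varphi_{j-a}\ge\frac13\log M$ and $\sum_{j>a}\varphi_{j-a}^2\le2/\sqrt M$. Using (14),
$$\mathbb E\langle G,v\rangle=\tau\sum_{j>a}\varphi_{j-a}\langle e_j,r_{y_j}\rangle\ge cd(\log M)^{3/2},$$
$$\mathbb E\|v\|^2\le(46d)^2+(e^{\tau^2}-1)\sum_{j>a}\varphi_{j-a}^2(2d)^2\le Cd^2.$$
Because $\langle G,v\rangle\le T(G)\|v\|$, Cauchy–Schwarz gives $\mathbb ET(G)^2\ge c(\log M)^3$. The function $T$ is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}T(G)\le1$. Therefore
$$T(G)\ge c(\log M)^{3/2}\quad\text{with probability }1-o(1).\tag{15}$$

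**Step 4: the likelihood gain.** We use the cone approximation of Chernoff (1954), with explicit control of the dimension. For $v\in\mathcal H$, write $s_i(v)=\langle\xi_i,v\rangle$ with $\xi_i\in\mathcal H$. Regularity and (7) give
$$|s_i(v)|\le\|v\|_1\le2D_0\|v\|_{\rm KS}\le\eta\|v\|.$$
Thus $\|\xi_i\|\le\eta$, and $W=\sum_i\xi_i$ is centered with identity covariance.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). For independent centered vectors in dimension $k_0$, put $B=k_0\sum_i\mathbb E\|\xi_i\|^3$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $3$ with probability at most $CB(1+|\log B|/k_0)$. Here $B\le\eta D_0^2=o(1)$. Hence (15) also holds for $T(W)$, with a smaller constant.

Put $R=D_0^{2/3}$. We have $\mathbb E\|W\|^2\le D_0$ and $\mathbb E\|\sum_i\xi_i\otimes\xi_i-I\|_F^2\le\eta^2D_0$. With probability $1-o(1)$, therefore,
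$$\|W\|\le R/4,\qquad\Big\|\sum_i\xi_i\otimes\xi_i-I\Big\|_F\le\eta R.$$
On this event, $|\log(1+s)-s+s^2/2|\le|s|^3$ for $|s|\le1/2$ gives
$$\big|\ell(p+v)-\ell(p)-\langle W,v\rangle+\tfrac12\|v\|^2\big|\le3\eta R^3\le1\qquad(v\in\mathcal H,\ \|v\|\le R).\tag{16}$$
Such $v$ also satisfy $\|v\|_\infty\le4tR<1/D_0$, so $p+v$ is positive on $\mathcal O$.

Let $v_0$ maximize $\ell(p+v)$ over $v\in\mathcal V$ with $\|v\|\le R$. By (16), points on the boundary of this ball are worse than $v=0$. Hence $v_0$ is interior, and
$$\sum_i\frac{s_i(v)}{1+s_i(v_0)}=0\qquad(v\in\mathcal V).\tag{17}$$
Also $\ell(p+v_0)-\ell(p)\le\frac12\|\Pi_{\mathcal V}W\|^2+1$.

Now take $v_1=\Pi_{\mathcal V}W+\Pi_{\mathcal C}W$. Since $\mathcal C\perp\mathcal V$, we have $\|v_1\|\le\|W\|$. Its coordinates outside $\mathcal O$ are nonnegative, so $p+v_1\in\Delta_D$. By (16),
$$\ell(p+v_1)-\ell(p)\ge\tfrac12\|\Pi_{\mathcal V}W\|^2+\tfrac12T(W)^2-1.$$
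Since $L^2=o\{(\log M)^3\}$, the assumption on $\hat p$ yields, with probability $1-o(1)$,
$$\ell(\hat p)-\ell(p+v_0)\ge\tfrac12T(W)^2-2-L^2\ge c(\log M)^3.\tag{18}$$

**Step 5: the gain per unit of mass.** Modulo $\mathcal V$, the vector $\hat p-p-v_0$ equals $\sum_{y\notin\mathcal O}\hat p_yr_y$. Concavity of $\ell$ and (17) give
$$\ell(\hat p)-\ell(p+v_0)\le\sum_{y\notin\mathcal O}\hat p_yR_y,\qquad R_y=\sum_i\frac{s_i(r_y)}{1+s_i(v_0)}.\tag{19}$$

Put $\bar d=2d$ if $D_0=D$, and $\bar d=4\sqrt N$ otherwise. Fix $y\notin\mathcal O$ and let $\psi_i=s_i(r_y)/\bar d$. Then $\sum_i\mathbb E\psi_i^2\le1$ and $|\psi_i|\le2\eta$. When $D_0=D$, the latter bound holds because $r_y\in\mathcal H$. Otherwise, use $|s_i(\delta_y-p)|\le2\le\eta\bar d$ and $|s_i(\Pi_{\mathcal V}(\delta_y-p))|\le\eta\bar d$.

With $t_i=s_i(v_0)$,
$$\frac{R_y}{\bar d}=\sum_i\psi_i-\sum_i\psi_it_i+\sum_i\frac{\psi_it_i^2}{1+t_i}.$$
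We bound the three terms.

- By Bernstein's inequality, the first term is at most $C\sqrt L$, except with probability $D^{-3}$.
- For each vector $e$ in an orthonormal basis of $\mathcal V$, the sum $\sum_i\psi_is_i(e)$ has mean zero because $r_y\perp\mathcal V$. Its variance is at most $\eta^2$, and its summands are bounded by $2\eta^2$. Its absolute value is thus at most $C\eta\sqrt L$, except with probability $D^{-3}$. The second term is then at most $C\eta\sqrt{LD_0}\,R=o(1)$ in absolute value.
- On the event of Step 4, the third term is at most $4\eta\sum_it_i^2\le8\eta R^2=o(1)$.

A union bound over $y$ and $e$ gives $\max_{y\notin\mathcal O}R_y\le C\bar d\sqrt L$ with probability $1-o(1)$. Comparing (18) and (19),
$$\hat p(\mathcal O^c)\ge\frac{c(\log M)^3}{\bar d\sqrt L}\ge\frac{c\,\pi_k^3L^{5/2}}{\bar d}.$$

The set $\mathcal O^c$ is the union of the interval $\mathcal G$ and a possibly empty terminal interval. It has true mass zero, so $\hat p(\mathcal O^c)\le3\|\hat p-p\|_{\rm KS}$. Removing the conditioning of Step 2, the worst-case risk is at least $c\pi_k^4L^{5/2}/\bar d$.

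If $N\ge D^7$, then $\bar d=2^{3-k}\sqrt N$ and $\inf_k2^k\pi_k^4>0$. Otherwise $\bar d=4\sqrt N$ and $\pi_k^4\ge c(\log L)^{-8}$. □

## E PROOFS FOR MONOTONE RELEASES

*Proof of Theorem 3.6(a).* Put $M=\lfloor\sqrt N\rfloor$ and $H=\sum_{j=1}^M1/j$. Divide $[0,1]$ into $16M$ equal cells. Let $U_j$ be uniform on cell $j$ and $U$ uniform on $[0,1]$. For $5M<a\le6M$, define
$$v_a=\sum_{1\le|j|\le M}\frac{U_{a+j}}j=\sum_{1\le|j|\le M}\frac{U_{a+j}-U}j .$$
By Lemma A.3 and (7), some $a$ has $\|v_a\|_U^2\le CN$. Fix this $a$ and put $x=a/(16M)$.

Let $P_0$ be uniform on the complement of $\mathcal G=(x,x+1/4]$. Put $\theta=c_0/\sqrt N$ for a small universal $c_0$, and let $P_j=P_0+j\theta v_a$ for $j=0,1,2$. The perturbation raises the density only inside $\mathcal G$, and it changes the density by at most $32c_0\le1$. All three laws therefore belong to $\mathcal F$. For large $N$, their CDFs at both ends of $\mathcal G$ lie in $[1/3,2/3]$. Also $P_j(\mathcal G)=j\theta H$.

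Let $s_i=s_i(v_a)$ be the scores at $P_0$. By (7), $|s_i|\le4\rho H$, so $\theta|s_i|\le1/4$ for large $N$. The likelihood ratios $\Lambda_j=\prod_i(1+j\theta s_i)$ satisfy
$$\Lambda_1^2=\Lambda_2\prod_i\Big(1+\frac{\theta^2s_i^2}{1+2\theta s_i}\Big)\le\Lambda_2e^Y,\qquad Y=2\theta^2\sum_is_i^2 .$$

For small $c_0$, the independent nonnegative summands of $Y$ are at most $b=H^2/N$, and $\mathbb E_2Y\le3\theta^2\|v_a\|_{P_0}^2\le1/2$. Hence $\mathbb E_2e^{Y/b}\le e^{(e-1)/(2b)}\le e^{0.9/b}$. For large $N$ it follows that
$$\mathbb E_2[e^Y\mathbf 1\{Y>1\}]\le e^{1-0.1/b}\le\theta H .$$

Monotonicity gives $T=\widehat F(x+1/4)-\widehat F(x)\in[0,1]$. By Cauchy–Schwarz,
$$(\mathbb E_1T)^2\le\mathbb E_0T\cdot\mathbb E_0[T\Lambda_1^2]\le\mathbb E_0T\,(e\,\mathbb E_2T+\theta H).$$
Suppose that, under all three laws, the biases at both ends of $\mathcal G$ were at most $\theta H/100$. Then $|\mathbb E_jT-j\theta H|\le0.02\,\theta H$. The last display would give $0.98^2\le0.02(2.02e+1)$, which is false. Some bias therefore exceeds $\theta H/100\ge c\log N/\sqrt N$. □

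*Proof of Theorem 3.6(b).* We use the familiar device of top-down clamping. Let $D$ be the smallest power of two that is at least $\sqrt N$. Let $\widetilde F$ estimate each grid prefix by summing $\overline W_\nu$ over its canonical dyadic decomposition.

Set $\widehat F(0)=0$ and $\widehat F(1)=1$, and proceed down the tree. At the midpoint $z$ of a dyadic interval $[z_-,z_+]$, define $\widehat F(z)$ by clamping $\widetilde F(z)$ to $[\widehat F(z_-),\widehat F(z_+)]$. Extend $\widehat F$ as a step function. It is monotone, and
$$\min\{\widetilde F(z),\widehat F(z_+)\}\le\widehat F(z)\le\max\{\widetilde F(z),\widehat F(z_-)\}.$$
Since $F$ is nondecreasing, induction bounds the error at a grid point $x$ by the largest error of $\widetilde F$ at the midpoints on the bisection path to $x$.

Let $\zeta_r$ be the noise in the left half of the interval bisected at step $r$. These variables come from distinct levels. They are independent and centered, with variance at most $1/(m\rho^2)$. The error of $\widetilde F$ at the $r$th midpoint is $\zeta_r+\sum_{j<r}x_j\zeta_j$, where the $x_j$ are the binary digits of $x$.

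By Doob's inequality, the largest squared error along the path has mean at most $10J/(m\rho^2)\le20J^2/N$. The step extension adds an error of at most $3/(2D)$, which completes the proof. □
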